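\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Composition of Word Embeddings without\\ Concentration of the Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The syntactic RAND-WALK model of Frandsen and Ge relates the co-occurrences of three words to a composition tensor. Their analysis needs a spectral bound on this tensor, and its error term is larger than the typical entry of the three-word PMI tensor. In this paper we compute the co-occurrence probabilities without the spectral bound, in a range where the partition function need not concentrate. The squared norm in the original formulas is replaced by an explicit shrunken version. The new formulas hold whenever a log-determinant measure of the size of a word pair is at most a small multiple of $\log n$, for a vocabulary of $n$ words, and this range is optimal up to the constant. They give a smaller error under the original assumptions, a corrected rule for composition, and a necessary and sufficient condition for the composition tensor to serve as the Tucker core of the PMI tensor.
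\end{abstract}

\section{Introduction}

Generative models of text can explain why word embeddings work. In the RAND-WALK model of \citet{arora}, a hidden discourse vector emits words through a softmax, and the pointwise mutual information (PMI) of two words is close to a multiple of the inner product of their embeddings. \citet{fg} extended this model to syntactic pairs, such as a noun $a$ with an adjective $b$. They introduced a tensor $T\in\R^{d\times d\times d}$ and showed that the log-probability of the pair is governed by the squared norm of
\[
y_{ab}=v_a+v_b+T(v_a,v_b,\cdot).
\]
They deduced that the PMI of three words is approximately $T(v_a,v_b,v_w)/d$, which is a Tucker decomposition with core $T$.

This analysis has two limitations. First, the partition function of the second word must be nearly independent of the discourse. To ensure this, the matrix $M_a=I+T(v_a,\cdot,\cdot)$ is required to satisfy $\|M_a\|^2=O(d\epsilon^2/\log^2n)$, and $\epsilon$ then appears in the error. This excludes a noun that makes the choice of adjective depend strongly on a few directions of the discourse. Second, the error hides the quantity of interest. The proofs take $\epsilon\ge \log n/\sqrt d$, whereas with high probability $T(v_a,v_b,v_w)/d=O(\sqrt{\log n/d})$ for all $w\notin\{a,b\}$. On these entries the guarantee does not distinguish $T$ from the zero tensor.

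In this paper we remove both limitations by keeping the fluctuating partition function inside the expectation. The resulting formulas (Theorem~\ref{thm:main}) are easiest to state when the embeddings are standard Gaussian. With $A_a=M_a^\top M_a/d$, the squared norm $\|y_{ab}\|^2$ becomes
\[
y_{ab}^\top(I+A_a)^{-1}y_{ab}.
\]
For the general prior, it becomes an explicit function lying between two such quadratic forms. In place of three norm bounds on $T$ we need one condition, whose main part is that $\log\det(I+A_a)$ is at most a small multiple of $\log n$. So $\|M_a\|^2/d$ may be as large as a small power of $n$, and $\|M_a\|_F^2$ may be of order $d\log n$ even when the spectrum is flat. The formulas can fail when the multiple of $\log n$ is large (Proposition~\ref{prop:limit}).

The theorem is also stronger under the original assumptions. There, the error in the original formulas improves from
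\[
O(\epsilon+\epsilon_w)+\tilde O\Big(\frac1d+\frac1{\sqrt n}\Big)
\qquad\text{to}\qquad
O\Big(\frac{\epsilon^2}{\log^2n}+\epsilon_w\sqrt{\frac{\log n}{d}}+\frac1d+\sqrt{\frac{\log n}{n}}\Big),
\]
where $\epsilon_w/\sqrt d$ is the step size of the discourse (Corollary~\ref{cor:old}).

Finally, our error is small enough to resolve the entries of the PMI tensor. We identify their deviation from the Tucker form (Corollary~\ref{cor:pmi}). For tensors of the natural size, the deviation is negligible if and only if the second and third unfoldings of $T$ have spectral norm $o(\sqrt d)$ (Theorem~\ref{thm:iff}).

\subsection{Related work}

\paragraph{Latent discourse models}
The closest work is \citet{fg}, whose main theorem we strengthen. It builds on \citet{arora}. \citet{kway} extend the RAND-WALK formulas to $k$ words. \citet{khalife} prove concentration of the partition function under weaker assumptions on the embeddings, and also show limits on the accuracy of the PMI relation. \citet{lu} allow dependent embeddings and approximate the PMI matrix by their covariance with error $O(\sqrt{\log n/d})$, in our notation. None of these extensions has a composition tensor.

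\paragraph{Matrices inside the softmax}
Representing a word by a matrix is an established approach to composition \citep{baroni}. The RelWalk model of \citet{relwalk} places a matrix for each relation inside the softmax. Its proof requires these matrices to be orthogonal, which keeps the partition function nearly constant. We are not aware of an earlier co-occurrence formula for the syntactic model that allows the partition function to vary.

\paragraph{Techniques}
We follow \citet{arora} in discarding a small set of exceptional discourse vectors. From \citet{fg} we take the observation that the expected partition function depends only on $\|M_ac\|$, and the use of Markov's inequality to exchange the randomness of the discourse and of the embeddings. The breakdown at scale $\log n$ is analogous to freezing in the random energy model \citep{derrida}. The fourth moment calculation in Theorem~\ref{thm:iff} is the standard one behind the noncommutative Khintchine inequality \citep{buchholz}.

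\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The expression $X=Y\pm\eta$ means $|X-Y|\le\eta$. The letter $C$ denotes large constants that may change between occurrences, and $\gamma>0$ is one sufficiently small constant. They depend only on the parameters $\kappa,\tau$ below.

\paragraph{Tensor basics}
For $T\in\R^{d\times d\times d}$ let $T(x,y,z)=\sum_{ijk}T_{ijk}x(i)y(j)z(k)$. Leaving one or two arguments open gives a vector or a matrix. The unfolding $T_{(2)}$ is the $d\times d^2$ matrix of entries of $T$ with rows indexed by $j$. In $T_{(3)}$ the rows are indexed by $k$.

\paragraph{The prior}
Let $s$ be a random variable in $[0,\kappa]$ with mean $\tau>0$, and put $\sigma^2=\E s^2\in[\tau^2,\kappa^2]$. For $x\ge0$ define
\[
g(x)=\E e^{s^2x/2},\qquad \psi(x)=\log g(x).
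\]
If $v=s\hat v$ with $\hat v\sim N(0,I)$ independent of $s$, then $\E e^{\inner{v,r}}=g(\|r\|^2)$. The numbers $2\psi'(x)$ and $4\psi''(x)$ are the mean and variance of $s^2$ after reweighting by $e^{s^2x/2}$. Hence
\begin{equation}\label{eq:psi}
0\le4\psi''\le\kappa^4,\qquad \sigma^2\le2\psi'\le\kappa^2,\qquad \sigma^2x/2\le\psi(x)\le\kappa^2x/2 .
\end{equation}

\section{Syntactic RAND-WALK model}\label{sec:model}

In this section we recall the model, compute its co-occurrence probabilities, and derive a rule for composition. All proofs are in the appendix.

\begin{definition}[\citealp{fg}]
The $n$ words have independent embeddings $v_i=s_i\hat v_i\in\R^d$ drawn from the prior above. Consecutive discourse vectors $c,c'$ are each uniform on the unit sphere, and $\|c-c'\|\le\epsilon_w/\sqrt d$. A discourse vector $c$ emits a single word, or the root $a$ of a pair, and then the second word $b$ of that pair, with probabilities
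\[
\Pr[a\mid c]=\frac{e^{\inner{v_a,c}}}{Z_c},\qquad
\Pr[b\mid a,c]=\frac{e^{\inner{v_b,M_ac}}}{Z_{c,a}},\qquad M_a=I+T(v_a,\cdot,\cdot).
\]
The partition functions $Z_c$ and $Z_{c,a}$ are the sums of the numerators over the vocabulary.
\end{definition}

The tensor $T$ and the law of $(c,c')$ are fixed before the embeddings are drawn. Throughout, $\epsilon_w\le1$, $d\ge\log^2n$, and $n$ exceeds a large constant. The bound on $d$ is also assumed in the proofs of \citet{fg}.

We condition on $c$ emitting one word $w$ and $c'$ emitting a pair $[a,b]$. Thus
\[
p(w,[a,b])=\E_{c,c'}\big[\Pr[w\mid c]\,\Pr[a\mid c']\,\Pr[b\mid a,c']\big].
\]
Omitting the first factor, the last factor, or both defines $p([a,b])$, $p(w,a)$ and $p(a)$.

\subsection{Inference in the model}

\citet{fg} call $T$ \emph{$(K_0,\epsilon)$-bounded} if, for all words $a,b$,
\[
\|M_a\|^2\le K_0d\epsilon^2/\log^2n,\qquad \|M_a\|_F^2\le K_0d,\qquad \|T(v_a,v_b,\cdot)\|^2\le K_0d,
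\]
where $K_0$ is a constant and $\epsilon<1$. We use a weaker measure of size, defined for each pair separately.

\begin{definition}
Let $A_a=M_a^\top M_a/d$, $P_a=A_a(I+A_a)^{-1}$ and $\|y\|_a^2=y^\top(I+A_a)^{-1}y$. Define
\[
K_a=1+\log\det(I+A_a)+\frac{\|M_a^\top v_a\|_a^2}{d},\qquad
K_{ab}=K_a+\frac{\|M_a^\top v_b\|_a^2}{d}.
\]
We call $K_{ab}$ the \emph{size} of the pair $(a,b)$.
\end{definition}

For $b\ne a$, the last term has conditional mean $\sigma^2\tr P_a\le\sigma^2\log\det(I+A_a)$ given $v_a$. The last term of $K_a$ accounts for the word $a$ itself, which appears in the sum $Z_{c,a}$ but is not independent of $M_a$.

When $A_a$ has an eigenvalue of constant order, $\|M_ac\|^2$ can fluctuate by a constant, and $Z_{c,a}$ fluctuates with it. The next lemma describes this dependence. Put $Z=ng(1)$.

\begin{lemma}[Partition functions]\label{lem:Z}
There is a constant $C_1$ such that, with $x_0=\log n/(8C_1)$, the following hold with probability $1-O(n^{-9})$ over the embeddings.
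\begin{enumerate}
\item Outside a set of $c$ of measure $n^{-10}$, we have $Z_c=(1\pm C\sqrt{\log n/n})Z$.
\item For each $a$ with $K_a\le\gamma\log n$, outside a set of $c$ of measure $2n^{-10}$, and with $x=\|M_ac\|^2$,
\begin{align*}
Z_{c,a}&=\big(1\pm Ce^{C_1x}\sqrt{\log n/n}\big)\,ng(x)&&\text{if }x\le x_0,\\
Z_{c,a}&\ge n\exp\big(\sigma^2\sqrt{x_0x}/4\big)&&\text{if }x>x_0.
\end{align*}
\end{enumerate}
\end{lemma}

The factor $1/g(x)$ is captured by a Gaussian integral. Define
\[
\Lambda_a(u)=\log\E_{z\sim N(0,I)}\exp\big(\inner{u,z}-\psi(z^\top A_az)\big),
\]
\[
Z_a=ne^{-\Lambda_a(0)},\qquad Q_a(y)=2d\big(\Lambda_a(y/\sqrt d)-\Lambda_a(0)\big).
\]
If $s\equiv\sigma$, then $Q_a(y)=y^\top(I+\sigma^2A_a)^{-1}y$ and $Z_a=n\sqrt{\det(I+\sigma^2A_a)}$. Recall that $y_{ab}=v_a+M_a^\top v_b=v_a+v_b+T(v_a,v_b,\cdot)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\epsilon_0=C\big(1/d+\epsilon_w\sqrt{\log n/d}+\sqrt{\log n/n}\big)$. With probability at least $1-n^{-8}$ over the embeddings, all words $w,a$ satisfy
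\begin{align}
\log p(a)&=\frac{\|v_a\|^2}{2d}-\log Z\pm\epsilon_0,\label{eq:1}\\
\log p(w,a)&=\frac{\|v_w+v_a\|^2}{2d}-2\log Z\pm\epsilon_0,\label{eq:2}
\end{align}
and all words $w,a,b$ with $K_{ab}\le\gamma\log n$ satisfy
\begin{align}
\log p([a,b])&=\frac{Q_a(y_{ab})}{2d}-\log Z-\log Z_a\pm\epsilon_p,\label{eq:3}\\
\log p(w,[a,b])&=\frac{Q_a(v_w+y_{ab})}{2d}-2\log Z-\log Z_a\pm\epsilon_p.\label{eq:4}
\end{align}
Here $\epsilon_p=\epsilon_0+CK_{ab}^2/d+C\epsilon_n$ with $\epsilon_n=n^{-\gamma}$. If $\|A_a\|\le\gamma$, one may also take $\epsilon_n=e^{CK_{ab}}\sqrt{\log n/n}$. Moreover, for every $a$ and $y$,
\begin{equation}\label{eq:sandwich}
y^\top(I+\kappa^2A_a)^{-1}y\ \le\ Q_a(y)\ \le\ y^\top(I+\sigma^2A_a)^{-1}y .
\end{equation}
\end{theorem}

The formulas of \citet{fg} have $\|y\|^2$ in place of $Q_a(y)$. Since \eqref{eq:sandwich} is two-sided, it determines the cost of this substitution for each pair.

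\begin{corollary}\label{cor:old}
Replacing $Q_a(y)$ by $\|y\|^2$ increases the right side of \eqref{eq:3} or \eqref{eq:4} by $\Theta(y^\top P_ay/d)$. If $T$ is $(K_0,\epsilon)$-bounded, then on the event of Theorem~\ref{thm:main} the formulas with $\|y\|^2$ hold for all words with error $O(\epsilon^2/\log^2n+\epsilon_0)$.
\end{corollary}

\citet{fg} suggested that the logarithms in their spectral condition were artifacts of the proof. Theorem~\ref{thm:main} confirms this: for pairs of bounded size, $\|M_a\|^2=o(d)$ already makes the cost of the substitution vanish.

\subsection{Composition}

Theorem~\ref{thm:main} suggests representing the pair $(a,b)$ by
\[
\hat y_{ab}=\tfrac12\nabla Q_a(y_{ab}).
\]
Corollary~\ref{cor:pmi} below shows that this vector predicts the words that occur near the pair. It is obtained by shrinking $y_{ab}$ along the eigenvectors of $A_a$.

\begin{lemma}[Shrinkage]\label{lem:shrink}
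Use coordinates in an eigenbasis of $A_a$, with eigenvalues $\lambda_i$.
\begin{enumerate}
\item For every $u$ there are $\theta_i\in[\sigma^2,\kappa^2]$ such that $\partial_i\Lambda_a(u)=u_i/(1+\theta_i\lambda_i)$.
\item If $K\ge1$ bounds both $\log\det(I+A_a)$ and $\|u\|_a^2$, then $0\preceq I-\nabla^2\Lambda_a(u)\preceq CKP_a$.
\end{enumerate}
\end{lemma}

In particular, $\delta_{ab}=y_{ab}-\hat y_{ab}$ has norm $\Theta(\|P_ay_{ab}\|)$. For $s\equiv\sigma$ the rule is
\[
\hat y_{ab}=(I+\sigma^2A_a)^{-1}\big(v_a+v_b+T(v_a,v_b,\cdot)\big).
\]
The correction matters in the directions of discourse to which the second word is most sensitive.

\section{Learning}\label{sec:learning}

\citet{fg} observe that $T$ can be sought through a Tucker decomposition of
\[
PMI3(a,b,w)=\log\frac{p(w,[a,b])\,p(a)\,p(b)\,p(w)}{p(w,a)\,p(w,b)\,p([a,b])}.
\]
In this section we determine when this tensor has the predicted form. All statements concern the exact probabilities, without sampling noise.

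\begin{corollary}\label{cor:pmi}
With probability at least $1-2n^{-8}$, all words with $K_{ab}\le\gamma\log n$ and $w\ne a$ satisfy
\begin{align}
\log\frac{p(w,[a,b])}{p(w)\,p([a,b])}&=\frac{\inner{v_w,\hat y_{ab}}}{d}\pm C\epsilon_p',\label{eq:pmi2}\\
PMI3(a,b,w)&=\frac{T(v_a,v_b,v_w)}{d}-\frac{\inner{v_w,\delta_{ab}}}{d}\pm C\epsilon_p',\label{eq:pmi3}
\end{align}
where $\epsilon_p'=\epsilon_p+K_{ab}\|P_a\|\log n/d$. If $T$ is $(K_0,\epsilon)$-bounded, then for all $w\notin\{a,b\}$,
\begin{equation}\label{eq:pmiold}
PMI3(a,b,w)=\frac{T(v_a,v_b,v_w)}{d}\pm O\Big(\Big(\frac{\epsilon^2}{\log^2n}+\epsilon_w\Big)\sqrt{\frac{\log n}{d}}+\frac1d+\sqrt{\frac{\log n}{n}}\Big).
\end{equation}
\end{corollary}

For distinct words, $\E\,T(v_a,v_b,v_w)^2=\sigma^6\|T\|_F^2$. At the natural size $\|T\|_F^2=\Theta(d)$, the Tucker term therefore has root mean square $\Theta(d^{-1/2})$. A useful approximation must have error $o(d^{-1/2})$, and we can say exactly when this happens.

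\begin{theorem}\label{thm:iff}
Consider a sequence of models with $n\to\infty$ and a fixed law of $s$. Suppose that $\log^2n=o(d)$, $d\le n^\gamma$, $\epsilon_w=o(1/\sqrt{\log n})$, and
\[
\|T\|_F^2+\Big\|\sum_iT_{i,i,\cdot}\Big\|^2=O(d).
\]
Fix distinct words $a,b,w$. Then
\[
\sqrt d\,\Big(PMI3(a,b,w)-\frac{T(v_a,v_b,v_w)}{d}\Big)\to0\quad\text{in probability}
\]
if and only if $\|T_{(2)}\|+\|T_{(3)}\|=o(\sqrt d)$.
\end{theorem}

\section{Verification of tightness}\label{sec:tight}

We now check that the correction is needed and that the range of Theorem~\ref{thm:main} has the right order. Both examples use $s\equiv1$. We do not claim that $\gamma$ or the terms of $\epsilon_p$ are optimal.

\paragraph{A tensor of rank one}
Take $T=\sqrt d\,e_1\otimes e_1\otimes e_1$ in the setting of Theorem~\ref{thm:iff}, and write $\alpha=v_a(1)$, $\beta=v_b(1)$. Then $A_a$ is diagonal, with first entry $(\alpha+d^{-1/2})^2$ and all other entries $1/d$. Also $y_{ab}=v_a+v_b+\sqrt d\,\alpha\beta e_1$. Up to terms that vanish in probability,
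\[
\frac{\|y_{ab}\|^2-Q_a(y_{ab})}{2d}=\frac{\alpha^4\beta^2}{2(1+\alpha^2)},\qquad
\sqrt d\,PMI3(a,b,w)=\frac{\alpha\beta\,v_w(1)}{1+\alpha^2}.
\]
The first quantity is of constant order and depends on $b$, so no choice of $Z_a$ repairs the uncorrected formula. The second shows that the Tucker prediction $\alpha\beta\,v_w(1)$ is too large by the factor $1+\alpha^2$.

\paragraph{Pairs of logarithmic size}
A word carries at most $\log n$ nats of information about the discourse. This suggests that the formulas cannot extend far beyond size $\log n$.

\begin{proposition}\label{prop:limit}
Let $s\equiv1$ and $T=3\sqrt{\log n}\,e_1\otimes I$. With probability at least $1-n^{-8}$, the following holds for every word $a$ with $1\le v_a(1)\le2$. All pairs $(a,b)$ have $K_{ab}\le110\log n$. For some $b$, and for any choice of $Z_a$, at least one of \eqref{eq:3} and \eqref{eq:4} with $w=b$ has error at least $\frac13\sqrt{\log n}$.
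\end{proposition}

\appendix

\section{Omitted proofs for Section~\ref{sec:model}}

We analyze the partition functions in Section~\ref{app:Z} and the function $\Lambda_a$ in Section~\ref{app:shrink}. Section~\ref{app:main} proves Theorem~\ref{thm:main}. Standard inequalities and an elementary splitting lemma are collected in Section~\ref{app:aux}. The constant $\gamma$ is chosen last, and no constant $C$ depends on it. When $a$ is fixed we often write $M,A,\Lambda$ for $M_a,A_a,\Lambda_a$.

\subsection{Estimating the partition functions}\label{app:Z}

We start with a fixed vector inside the softmax.

\begin{lemma}\label{lem:fixed}
There is a constant $C_1$ with the following property. Fix $r\in\R^d$ with $x=\|r\|^2$, and a set $S$ of at least $n-1$ words. With probability $1-O(n^{-20})$,
\[
\frac1n\sum_{i\in S}e^{\inner{v_i,r}}=g(x)\pm Ce^{C_1x}\sqrt{\log n/n}.
\]
\end{lemma}

\begin{proof}
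The summands have mean $g(x)$ and second moment at most $e^{2\kappa^2x}$. Put $t=21\log n$ and $\ell=\kappa\sqrt{2xt}$. Each $\inner{v_i,r}$ exceeds $\ell$ with probability at most $e^{-t}$, so with probability $1-n^{-20}$ none does. Setting the summand to zero when $\inner{v_i,r}>\ell$ changes its mean by at most $e^{\kappa^2x-t/2}$, by Cauchy--Schwarz.

The AM--GM inequality gives $\ell\le\frac14\log n+42\kappa^2x$. By Bernstein's inequality, with probability $1-2e^{-t}$ the average of the truncated summands differs from its mean by at most
\[
C\big(e^{\kappa^2x}\sqrt{t/n}+n^{1/4}e^{42\kappa^2x}\,t/n\big).
\]
Dividing by $n$ rather than $|S|$ costs at most $g(x)/n$ in the mean. Take $C_1=42\kappa^2$.
\end{proof}

We will use the following exchange of randomness. Suppose that, for each fixed value of the discourse vectors, a property fails with probability $O(n^{-20})$ over the embeddings. By Fubini's theorem and Markov's inequality, with probability $1-O(n^{-10})$ over the embeddings it fails only on a set of discourse vectors of measure at most $n^{-10}$.

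\begin{proof}[Proof of Lemma~\ref{lem:Z}]
Part 1 follows from Lemma~\ref{lem:fixed} with $r=c$ and the exchange above.

For part 2, fix $a$ and define the clipped vector $r=tM_ac$, where $t=\min(1,\sqrt{x_0/x})$. Then $\|r\|^2=\min(x,x_0)$. Given $v_a$ and $c$, this vector is independent of the other embeddings. Apply Lemma~\ref{lem:fixed} to the words $i\ne a$, then the exchange, and then a union bound over $a$. With probability $1-O(n^{-9})$, for each $a$ the conclusion of Lemma~\ref{lem:fixed} holds outside a set of $c$ of measure $n^{-10}$.

It remains to add the term $i=a$. By Lemma~\ref{lem:split}, $M^\top v_a=y_0+M^\top\xi$ with $\|y_0\|^2\le K_ad$ and $\|\xi\|^2\le K_a$. We have $|\inner{y_0,c}|\le\frac18\log n$ outside a set of measure $2\exp(-\log^2n/(128K_a))\le n^{-10}$. Outside this set, for small $\gamma$,
\[
\inner{v_a,r}=t\inner{y_0,c}+\inner{\xi,r}\le\tfrac18\log n+\sqrt{K_ax_0}\le\tfrac14\log n .
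\]
So the term $i=a$ contributes at most $n^{-3/4}$ to the average. Since $g\ge1$,
\begin{equation}\label{eq:clip}
\frac1n\sum_{i}e^{\inner{v_i,r}}=g(\|r\|^2)\Big(1\pm Ce^{C_1\|r\|^2}\sqrt{\log n/n}\Big).
\end{equation}
This is the claim when $x\le x_0$. Note that the relative error is at most $n^{-1/4}$, because $e^{C_1x_0}=n^{1/8}$.

If $x>x_0$, the left side of \eqref{eq:clip} is at least $g(x_0)/2\ge e^{\sigma^2x_0/4}$. Jensen's inequality then gives
\[
\frac{Z_{c,a}}n=\frac1n\sum_ie^{\inner{v_i,r}/t}\ge\Big(\frac1n\sum_ie^{\inner{v_i,r}}\Big)^{1/t}\ge e^{\sigma^2\sqrt{x_0x}/4}.\qedhere
\]
\end{proof}

\subsection{The shrinkage}\label{app:shrink}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Write $x=z^\top Az$. Let $\pi$ have density proportional to $e^{-\Psi}$, where
\[
\Psi(z)=\|z\|^2/2+\psi(x)-\inner{u,z}.
\]
Its mean is $m=\nabla\Lambda(u)$ and its covariance is $\Sigma=\nabla^2\Lambda(u)$.

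\emph{Part 1.} The identity $\E_\pi\partial_i\Psi=0$ reads
\[
m_i+\lambda_i\E_\pi[2\psi'(x)z_i]=u_i .
\]
Both $x$ and the density of $\pi$ divided by $e^{u_iz_i}$ are even in $z_i$. So for a bounded function $f$,
\[
\E_\pi[f(x)z_i]=\int f(x)\,z_i\sinh(u_iz_i)\,\omega(z)\,dz,
\]
where $\omega>0$ does not depend on $f$. The weight $z_i\sinh(u_iz_i)$ does not change sign. Comparing $f=2\psi'$ with $f=1$ and using \eqref{eq:psi}, we get $\E_\pi[2\psi'(x)z_i]=\theta_im_i$ for some $\theta_i\in[\sigma^2,\kappa^2]$. Hence $m_i=u_i/(1+\theta_i\lambda_i)$.

\emph{Part 2.} We first bound $\E_\pi x$. By symmetry, \eqref{eq:psi} and Lemma~\ref{lem:split},
\[
e^{\Lambda(u)}\ge e^{\Lambda(0)}\ge\det(I+\kappa^2A)^{-1/2}\ge e^{-CK}.
\]
Apply \eqref{eq:split} with $y=\sqrt d\,u$ and $\zeta=z/\sqrt d$. This gives
\[
\E_\pi e^{\sigma^2x/4}\le e^{CK}\,\E_{z\sim N(0,I)}e^{\inner{y_0,z}/\sqrt d}\le e^{CK},
\]
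so $\E_\pi x\le CK$ by Jensen's inequality.

Next, $\nabla^2\Psi=I+2\psi'(x)A+4\psi''(x)(Az)(Az)^\top$, and $(Az)(Az)^\top\preceq xA$. Thus $\nabla^2\Psi\succeq I$, and the Brascamp--Lieb inequality gives $\Sigma\preceq I$. Also $\mathcal J:=\E_\pi\nabla^2\Psi\preceq I+CKA$.

For the lower bound on $\Sigma$ we use the Cram\'er--Rao argument. Integration by parts gives $\E_\pi[\nabla\Psi\,(z-m)^\top]=I$ and $\E_\pi[\nabla\Psi\,\nabla\Psi^\top]=\mathcal J$. For any vector $h$, Cauchy--Schwarz yields
\[
h^\top\mathcal J^{-1}h=\E_\pi\big[\inner{\mathcal J^{-1}h,\nabla\Psi}\inner{h,z-m}\big]\le\sqrt{h^\top\mathcal J^{-1}h}\,\sqrt{h^\top\Sigma h}.
\]
Therefore $\Sigma\succeq\mathcal J^{-1}\succeq(I+CKA)^{-1}$, and $I-\Sigma\preceq CKA(I+CKA)^{-1}\preceq CKP_a$.
\end{proof}

\subsection{Estimating the correlations}\label{app:main}

The next lemma converts an integral over the sphere into the Gaussian integral $\Lambda$. It is deterministic, and it loses only a polynomial factor in $K$.

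\begin{lemma}\label{lem:sphere}
Let $1\le K\le\sqrt d/C$, and suppose $\log\det(I+A)\le K$ and $y^\top(I+A)^{-1}y\le Kd$. Put $F(c)=\inner{y,c}-\psi(\|Mc\|^2)$. For uniform $c$,
\[
\E e^{F}\ge e^{-CK},\qquad \E e^{2F}\le e^{CK},\qquad \log\E e^{F}=\Lambda(y/\sqrt d)\pm CK^2/d .
\]
\end{lemma}

\begin{proof}
Write $x=\|Mc\|^2$. For $\rho\ge0$ let
\[
F_\rho=\rho\inner{y,c}-\psi(\rho^2x),\qquad H(\rho)=\E_ce^{F_\rho}.
\]
Write a standard Gaussian vector as $z=\sqrt d\,Rc$, as in Lemma~\ref{lem:facts}. Then $e^{\Lambda(y/\sqrt d)}=\E H(R)$, which we must compare with $H(1)=\E e^F$. By \eqref{eq:split},
\begin{equation}\label{eq:F}
F_\rho\le\rho\inner{y_0,c}+K/\sigma^2-\sigma^2\rho^2x/4,\qquad\|y_0\|^2\le Kd .
\end{equation}
Hence $\E e^{2F}\le e^{CK}$ and $\E H(R)^2\le e^{CK}$.

\emph{Lower bound.} For $\rho\in[\frac12,2]$, the symmetry $c\mapsto-c$ gives $H(\rho)\ge\E e^{-2\kappa^2x}$. Moreover,
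\[
e^{-CK}\le\det(I+16\kappa^2A)^{-1/2}=\E e^{-8\kappa^2R^2x}\le\E e^{-2\kappa^2x}+\Pr[R<\tfrac12].
\]
The last probability is at most $Ce^{-d/C}$, which is negligible since $K\le\sqrt d$. So $H(\rho)\ge e^{-CK}$ on $[\frac12,2]$.

\emph{Derivatives.} Fix $\rho\in[\frac12,2]$, and let $\nu$ be the uniform measure reweighted by $e^{F_\rho}/H(\rho)$. Put $W=|\inner{y_0,c}|+\sigma^2x/16$. By \eqref{eq:F} and the lower bound,
\[
\E_\nu e^W\le e^{CK}\,\E e^{3|\inner{y_0,c}|}\le e^{CK}.
\]
Thus $\nu(W>t)\le e^{CK-t}$, and $\E_\nu W^2\le CK^2$. Lemma~\ref{lem:split} gives $|\inner{y,c}|\le|\inner{y_0,c}|+\sqrt{Kx}$. Together with \eqref{eq:psi}, this shows
\[
|\partial_\rho F_\rho|\le C(K+W),\qquad|\partial_\rho^2F_\rho|\le C(x+x^2)\le C(1+W)^2 .
\]
Since $H'/H=\E_\nu\partial_\rho F_\rho$ and $H''/H=\E_\nu[(\partial_\rho F_\rho)^2+\partial^2_\rho F_\rho]$, we conclude that $|H'|\le CKH$ and $|H''|\le CK^2H$ on $[\frac12,2]$.

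\emph{Averaging over the radius.} Let $D=H(R)-H(1)-H'(1)(R-1)$. When $R\in[\frac12,2]$, Taylor's theorem gives
\[
|D|\le CK^2(R-1)^2e^{CK|R-1|}H(1).
\]
The expectation of the right side is at most $CK^2H(1)/d$, because $\sqrt d\,(R-1)$ is sub-Gaussian and $K\le\sqrt d$. By Cauchy--Schwarz, the event $R\notin[\frac12,2]$ contributes at most $e^{CK-d/C}H(1)\le H(1)/d$ to $\E|D|$. Finally, $|H'(1)\,\E(R-1)|\le CKH(1)/d$. Hence $\E H(R)=(1\pm CK^2/d)H(1)$, and we take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u=y/\sqrt d$ we have $Q_a(y)=2d\int_0^1\inner{\nabla\Lambda(tu),u}\,dt$. So \eqref{eq:sandwich} follows from part 1 of Lemma~\ref{lem:shrink}.

\emph{The event.} We condition on the conclusions of Lemma~\ref{lem:Z} and on two more properties. The first is that $\|\hat v_i\|^2=(1\pm C\sqrt{\log n/d})\,d$ for all $i$, which follows from Lemma~\ref{lem:facts}. The second is that, for each $w$,
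\begin{equation}\label{eq:walk}
|\inner{v_w,c-c'}|\le C\epsilon_w\sqrt{\log n/d}
\end{equation}
outside a set of $(c,c')$ of measure $n^{-10}$. Indeed, given $c,c'$ and $s_w$, this inner product is a centered Gaussian with standard deviation at most $\kappa\epsilon_w/\sqrt d$. So the exchange of Section~\ref{app:Z} applies. All of these hold together with probability $1-O(n^{-9})\ge1-n^{-8}$.

We prove \eqref{eq:4} first. Let $y=v_w+y_{ab}$ and $x=\|M_ac'\|^2$. Since $\|\cdot\|_a\le\|\cdot\|$, we have $\|y\|_a^2\le Kd$ for $K=CK_{ab}$. For small $\gamma$, Lemma~\ref{lem:sphere} applies, since $\log n\le\sqrt d$. We compare
\[
N=\frac{e^{\inner{v_w,c}}}{Z_c}\cdot\frac{e^{\inner{v_a,c'}}}{Z_{c'}}\cdot\frac{e^{\inner{v_b,M_ac'}}}{Z_{c',a}}
\qquad\text{with}\qquad
J=\frac{e^{\inner{y,c'}}}{Z^2\,ng(x)}=\frac{e^{F(c')}}{nZ^2}.
\]
By definition $\E N=p(w,[a,b])$. By Lemma~\ref{lem:sphere}, $\E J\ge n^{-3}e^{-CK}$ and
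\begin{equation}\label{eq:J}
\log\E J=\frac{Q_a(y)}{2d}-2\log Z-\log Z_a\pm\frac{CK^2}d .
\end{equation}
To bound $\E|N-J|$, we split the pairs $(c,c')$ into three sets.

\emph{Exceptional pairs.} These are the pairs where \eqref{eq:walk} fails, or Lemma~\ref{lem:Z} fails for $Z_c$, $Z_{c'}$ or $Z_{c',a}$. They have measure $O(n^{-10})$. As a product of probabilities, $N\le1$. For $J$ we use Cauchy--Schwarz and $\E e^{2F}\le e^{CK}$. These pairs contribute at most $e^{CK}n^{-8}\le e^{CK}n^{-5}\,\E J$.

\emph{Other pairs with $x\le x_0$.} Here Lemma~\ref{lem:Z} and \eqref{eq:walk} give
\[
|N-J|\le CJ\Big(\epsilon_w\sqrt{\log n/d}+e^{C_1x}\sqrt{\log n/n}\Big).
\]

\emph{Other pairs with $x>x_0$.} Both $Z_{c',a}/n$ and $g(x)$ are at least $\exp(\sigma^2\sqrt{x_0x}/4)$. Lemma~\ref{lem:split} gives $\inner{y,c'}\le\inner{y_0,c'}+\sqrt{Kx}$, and $\sqrt K\le\sigma^2\sqrt{x_0}/8$ for small $\gamma$. Therefore
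\[
N+J\le Cn^{-3}\exp\big(\inner{y_0,c'}-\sigma^2x_0/8\big).
\]
By Cauchy--Schwarz, these pairs contribute at most $e^{CK-\sigma^2x_0/8}\Pr[x>x_0]^{1/2}\,\E J$.

Adding the three contributions,
\begin{equation}\label{eq:total}
\begin{split}
\Big|\frac{\E N}{\E J}-1\Big|\le{}&C\epsilon_w\sqrt{\frac{\log n}d}+C\sqrt{\frac{\log n}n}\;\frac{\E[Je^{C_1x}1_{x\le x_0}]}{\E J}\\
&+e^{CK}\Big(n^{-5}+e^{-\sigma^2x_0/8}\Pr[x>x_0]^{1/2}\Big).
\end{split}
\end{equation}
The second term is at most $n^{-1/4}$. In the third, $e^{CK}\le n^{C\gamma}$ and $e^{-\sigma^2x_0/8}$ is a fixed negative power of $n$. For small $\gamma$, both terms are therefore $O(n^{-\gamma})$. In particular the right side of \eqref{eq:total} is $o(1)$. Taking logarithms and using \eqref{eq:J} proves \eqref{eq:4} with $\epsilon_n=n^{-\gamma}$.

Now suppose $\|A\|\le\gamma$. Then $\tr A\le2\log\det(I+A)\le2K$. With $t=8C_1$, Jensen's inequality and $\E R^2=1$ give
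\[
\E e^{tx}\le\E e^{tR^2x}=\det(I-2tA)^{-1/2}\le e^{2t\tr A}\le e^{CK}.
\]
Hence $\Pr[x>x_0]\le e^{CK}/n$. By Cauchy--Schwarz and Lemma~\ref{lem:sphere}, also $\E[Je^{C_1x}]\le e^{CK}\E J$. The last two terms of \eqref{eq:total} are then at most $e^{CK}\sqrt{\log n/n}$, which is the second choice of $\epsilon_n$.

For \eqref{eq:3}, delete the first factor of $N$ and one factor $1/Z$ of $J$, and take $y=y_{ab}$. The same estimates apply. For \eqref{eq:2} and \eqref{eq:1}, delete the last factor of $N$ and the factor $1/(ng(x))$ of $J$, and take $y=v_w+v_a$ or $y=v_a$. In the second case also delete the first factor of $N$ and one factor $1/Z$. Lemma~\ref{lem:sphere} now applies with $M=0$ and $K=O(1)$. Here $\Lambda(u)=\|u\|^2/2$ and the third set is empty, so the error is $\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
For $\theta\in[\sigma^2,\kappa^2]$ and $\lambda\ge0$, we have $1-(1+\theta\lambda)^{-1}=\Theta(\lambda/(1+\lambda))$. So \eqref{eq:sandwich} gives $\|y\|^2-Q_a(y)=\Theta(y^\top P_ay)$.

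If $T$ is $(K_0,\epsilon)$-bounded, then $\log\det(I+A_a)\le\tr A_a\le K_0$. Also $\|M_a^\top v_b\|\le\|v_b\|+\sqrt{K_0d}$ for every $b$, including $b=a$. Thus $K_{ab}=O(1)$ and $\|y\|^2=O(d)$. Finally, $\|P_a\|\le\|A_a\|\le K_0\epsilon^2/\log^2n\le\gamma$ for large $n$. So $\epsilon_p=O(\epsilon_0)$ and $y^\top P_ay/d=O(\epsilon^2/\log^2n)$.
\end{proof}

\subsection{Auxiliary lemmas}\label{app:aux}

We use the following standard facts. See \citet{blm} for Gaussian concentration and Bernstein's inequality.

\begin{lemma}\label{lem:facts}
Let $c$ be uniform on the unit sphere, let $z\sim N(0,I)$, and let $B\succeq0$.
\begin{enumerate}
\item $\E e^{\inner{y,c}}\le e^{\|y\|^2/2d}$, and hence $\Pr[|\inner{y,c}|\ge t]\le2e^{-dt^2/(2\|y\|^2)}$.
\item We can write $z=\sqrt d\,Rc$ with $R\ge0$ independent of $c$. Here $\E R^2=1$, $|\E R-1|\le1/d$, and $\Pr[|R-1|\ge t]\le Ce^{-dt^2/C}$.
\item $\E e^{tz^\top Bz}=\det(I-2tB)^{-1/2}$ whenever $2t\|B\|<1$.
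\item \citep{lm} With probability at least $1-2e^{-t}$, we have $|z^\top Bz-\tr B|\le2\|B\|_F\sqrt t+2\|B\|t$.
\item (Bernstein) The average of $m$ i.i.d.\ variables in $[0,L]$ with second moment at most $V$ is within $\sqrt{2Vt/m}+Lt/m$ of its mean with probability at least $1-2e^{-t}$.
\item \citep{bl} A density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq I$ has covariance at most $I$.
\end{enumerate}
\end{lemma}

The last lemma explains the role of $\|\cdot\|_a$. A vector that is short in this norm consists of a short part and a part that the partition function dominates.

\begin{lemma}\label{lem:split}
Let $A=M^\top M/d$ and suppose $y^\top(I+A)^{-1}y\le Kd$. Then $y=y_0+M^\top\xi$ with $\|y_0\|^2\le Kd$ and $\|\xi\|^2\le K$. For every $\zeta\in\R^d$,
\begin{equation}\label{eq:split}
\inner{y,\zeta}-\psi(\|M\zeta\|^2)\le\inner{y_0,\zeta}+K/\sigma^2-\sigma^2\|M\zeta\|^2/4 .
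\end{equation}
Also $\log\det(I+tA)\le\max(1,t)\log\det(I+A)$ for $t\ge0$.
\end{lemma}

\begin{proof}
Take $y_0=(I+A)^{-1}y$ and $\xi=My_0/d$. Then $y_0+M^\top\xi=(I+A)y_0=y$, and
\[
\|y_0\|^2/d+\|\xi\|^2=y_0^\top(I+A)y_0/d\le K .
\]
For \eqref{eq:split}, combine \eqref{eq:psi} with $\inner{\xi,M\zeta}\le\sqrt K\|M\zeta\|\le K/\sigma^2+\sigma^2\|M\zeta\|^2/4$. The last claim follows from $1+t\lambda\le(1+\lambda)^{\max(1,t)}$.
\end{proof}

\section{Omitted proofs for Sections~\ref{sec:learning} and~\ref{sec:tight}}

\begin{proof}[Proof of Corollary~\ref{cor:pmi}]
Put $u=y_{ab}/\sqrt d$ and $h=v_w/\sqrt d$. By Theorem~\ref{thm:main}, the left side of \eqref{eq:pmi2} is within $3\epsilon_p$ of
\[
\Lambda(u+h)-\Lambda(u)-\frac{\|h\|^2}2=\inner{\nabla\Lambda(u),h}-\int_0^1(1-t)\,h^\top\big(I-\nabla^2\Lambda(u+th)\big)h\,dt .
\]
The first term on the right is $\inner{v_w,\hat y_{ab}}/d$. By part 2 of Lemma~\ref{lem:shrink}, the integral lies between $0$ and $CK_{ab}\,v_w^\top P_av_w/d$.

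For $w\ne a$, the vector $v_w$ is independent of $P_a$. By Lemma~\ref{lem:facts} and $\|P_a\|_F^2\le\|P_a\|\tr P_a$, with probability $1-n^{-9}$ all such pairs satisfy
\[
v_w^\top P_av_w\le C(\tr P_a+\|P_a\|\log n)\le C(K_{ab}+\|P_a\|\log n).
\]
This proves \eqref{eq:pmi2}.

To obtain $PMI3$ from the left side of \eqref{eq:pmi2}, subtract $\log\frac{p(w,a)}{p(w)p(a)}$ and $\log\frac{p(w,b)}{p(w)p(b)}$. By \eqref{eq:1} and \eqref{eq:2}, their sum is $\inner{v_w,v_a+v_b}/d\pm6\epsilon_0$. Since $\hat y_{ab}-v_a-v_b=T(v_a,v_b,\cdot)-\delta_{ab}$, we get \eqref{eq:pmi3}.

The vector $\delta_{ab}$ depends only on $v_a$ and $v_b$. So with probability $1-n^{-9}$, we have $|\inner{v_w,\delta_{ab}}|\le C\|\delta_{ab}\|\sqrt{\log n}$ for all triples with $w\notin\{a,b\}$. If $T$ is $(K_0,\epsilon)$-bounded, the proof of Corollary~\ref{cor:old} shows that $\epsilon_p'=O(\epsilon_0)$ and $\|\delta_{ab}\|=O(\sqrt d\,\epsilon^2/\log^2n)$. This gives \eqref{eq:pmiold}.
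\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
All limits of random variables are in probability. We will use that $\tau/2\le s\le\kappa$ with probability at least $\tau/(2\kappa)$.

\emph{Step 1: reduction to $\delta_{ab}$.} The expectations of $\|T(v_a,\cdot,\cdot)\|_F^2$ and $\|T(v_a,v_b,\cdot)\|^2$ are $O(\|T\|_F^2)$. Also
\[
\E\|T(v_a,v_a,\cdot)\|^2\le\kappa^4\Big(\Big\|\sum_iT_{i,i,\cdot}\Big\|^2+2\|T\|_F^2\Big).
\]
So $K_{ab}$ and $\|y_{ab}\|/\sqrt d$ are bounded in probability. The assumptions on $d$ and $\epsilon_w$ then give $\sqrt d\,\epsilon_p'\to0$. By \eqref{eq:pmi3}, the quantity in the theorem differs from $-\inner{v_w,\delta_{ab}}/\sqrt d$ by a term tending to zero. Given $v_a,v_b,s_w$, the latter is a centered Gaussian with standard deviation $s_w\|\delta_{ab}\|/\sqrt d$. It therefore tends to zero if and only if $\|P_ay_{ab}\|/\sqrt d\to0$.

\emph{Step 2: reduction to $\|A_a\|$.} If $\|A_a\|\to0$, then $\|P_ay_{ab}\|/\sqrt d\le\|A_a\|\|y_{ab}\|/\sqrt d\to0$. Conversely, let $e$ be a top unit eigenvector of $A_a$, with eigenvalue $\lambda$. Given $v_a$ and $s_b$, the variable $\inner{y_{ab},e}=\inner{v_a,e}+\inner{v_b,M_ae}$ is Gaussian with standard deviation $s_b\sqrt{\lambda d}$. Whatever its mean, its absolute value is at least this large with probability at least $0.3$. Hence, with conditional probability at least $0.15\,\tau/\kappa$ given $v_a$,
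\[
\frac{\|P_ay_{ab}\|}{\sqrt d}\ge\frac\tau2\cdot\frac{\lambda^{3/2}}{1+\lambda}.
\]
So $\|P_ay_{ab}\|/\sqrt d\to0$ forces $\|A_a\|\to0$.

\emph{Step 3: the unfoldings.} Let $T_i=T_{i,\cdot,\cdot}$ and $X=\sum_i\hat v_a(i)T_i$, so that $M_a=I+s_aX$. Then $\|A_a\|\to0$ if and only if $\|X\|/\sqrt d\to0$. Put
\[
G_2=\sum_iT_iT_i^\top=T_{(2)}T_{(2)}^\top,\qquad G_3=\sum_iT_i^\top T_i=T_{(3)}T_{(3)}^\top .
\]
Expanding the Gaussian fourth moments gives
\[
\E\tr(X^\top X)^2=\tr G_3^2+\tr G_2^2+\sum_{i,j}\tr(T_i^\top T_j)^2,
\]
where $\tr(B)^2$ means the trace of $B^2$. The last sum is at most $\sum_{i,j}\|T_i^\top T_j\|_F^2=\tr G_2^2$. Since $\tr G_2=\tr G_3=\|T\|_F^2$,
\[
\E\|X\|^4\le3\max(\|G_2\|,\|G_3\|)\,\|T\|_F^2 .
\]
This is $o(d^2)$ if both unfoldings have norm $o(\sqrt d)$.

Conversely, let $e$ be a top unit eigenvector of $G_3$. The variable $Y=\|Xe\|^2$ is a nonnegative Gaussian quadratic form with mean $\|G_3\|$, so $\E Y^2\le3(\E Y)^2$. By the Paley--Zygmund inequality, $\|X\|^2\ge\|G_3\|/2$ with probability at least $1/12$. The same holds for $G_2$, using $X^\top$. Hence $\|X\|/\sqrt d\to0$ implies $\|G_2\|+\|G_3\|=o(d)$.
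\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We work on the event in the proof of Theorem~\ref{thm:main}, so $\|v_i\|^2=(1+o(1))d$ for all $i$. We have $M_a=\mu I$, where $3\sqrt{\log n}\le\mu\le1+6\sqrt{\log n}$. Hence $K_{ab}\le(3+o(1))\mu^2\le110\log n$.

Choose $b$ to maximize $p:=p([a,b])$. Summing over the second word and using \eqref{eq:1} gives $p\ge p(a)/n\ge1/(Cn^2)$. Consider
\[
L=\log\big(Z\,p(b,[a,b])/p\big).
\]
Subtracting \eqref{eq:3} from \eqref{eq:4} cancels $Z_a$, and predicts that $L$ equals
\[
\frac{2\inner{v_b,v_a+\mu v_b}+\|v_b\|^2}{2d(1+\mu^2/d)}=(1+o(1))\mu\ge(3-o(1))\sqrt{\log n}.
\]

We now bound the true value. Let $f=\Pr[a\mid c']\Pr[b\mid a,c']$, so that $0\le f\le1$ and $\E f=p$. By part 1 of Lemma~\ref{lem:Z}, and then H\"older's inequality with exponent $q=2\sqrt{\log n}$,
\[
Z\,p(b,[a,b])\le2\,\E[e^{\inner{v_b,c}}f]+Zn^{-10}\le2\big(\E e^{q\inner{v_b,c}}\big)^{1/q}p^{1-1/q}+Zn^{-10}.
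\]
Dividing by $p$ and using Lemma~\ref{lem:facts},
\[
e^L\le2\exp\Big(\frac{q\|v_b\|^2}{2d}+\frac{\log(Cn^2)}q\Big)+O(n^{-7})=\exp\big((2+o(1))\sqrt{\log n}\big).
\]
The absolute errors of \eqref{eq:3} and \eqref{eq:4} therefore add up to at least $(1-o(1))\sqrt{\log n}$, so one of them is at least $\frac13\sqrt{\log n}$.
\end{proof}

\end{document}
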